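# The Cost of Normalization: Signal Recovery in Hybrid Dictionaries Using Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized hybrid dictionary is a Gaussian matrix plus a random bias of rank $r$ and size $T$. Orthogonal Matching Pursuit (OMP) performs poorly on these dictionaries in simulations, and normalizing the columns is regarded as a necessary first step. We determine what that step costs. For fixed $r$, every $T\ge0$ and every sparsity $K>r$, normalized OMP with no limit on its iterations needs a number of measurements of exact order
$$K\tau^2\ln(eT_*/\tau),\qquad T_*=(N/K)^{1/(r+2)},\quad \tau=\min\{1+T,T_*\},$$
where $N$ is the signal length. For a strong bias this equals $K^{r/(r+2)}N^{2/(r+2)}$. The upper bound holds for all $K$-sparse signals at once, and the lower bound holds for each fixed signal with comparable coefficients. Without normalization, OMP needs only $O(K\ln(eN/K))$ measurements on the same dictionary, whatever $T$ is. More generally, we show that it tolerates an arbitrary bias in an $r$-dimensional subspace, using $O(K+r\ln 2r)$ iterations.

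## I. Introduction

Compressed sensing recovers a $K$-sparse vector $x\in\mathbb R^N$ from $M$ measurements $y=\Phi x$. For Gaussian $\Phi$, Tropp and Gilbert [3] showed that OMP recovers a fixed signal when $M$ is of order $K\ln N$. Zhang [4] showed that $O(K)$ iterations recover all such signals under the restricted isometry property (RIP); see also [5], [6].

Much less is known for correlated dictionaries. Soussen et al. [2] compared OMP with Orthogonal Least Squares (OLS) on hybrid dictionaries, in which a random multiple of one common vector is added to every Gaussian column. Mukhopadhyay, Vashishtha and Chakraborty [1] extended the model to a bias of rank $r$. They observed that OMP does badly on it, and that OLS benefits from running beyond $K$ iterations. They also regard column normalization as mandatory, since a long column can otherwise be selected merely for its length. This suggests a question: *if extra iterations are allowed, how many measurements does OMP need on a hybrid dictionary, and does normalization help?*

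The existing guarantees do not answer it. The iteration bound of [4] grows with a restricted condition number, which tends to infinity with $T$ under either scaling. Lower bounds that exhibit one wrong selection do not exclude later recovery. Chen et al. [7] give a one-factor model in which OMP takes $3/2$ times as many iterations as OLS at the population level, but OMP still recovers the signal there.

The closest work in spirit is that of Kelner, Koehler, Meka and Rohatgi [8]. They show that the usual standardization can ruin the Lasso under latent factors, and that another scaling repairs it. Other effects of column scaling are studied in [9], [10], and [11] shows that many adversarial extra rows can defeat OMP. We know of no earlier measurement threshold for OMP on hybrid dictionaries, and of no guarantee for OMP that is independent of the size of a low-rank bias.

### A. Main Objectives

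- We prove that unnormalized OMP is stable under an arbitrary low-rank bias (Theorem V.1). OLS does not share this property (Proposition V.1).
- We prove matching upper and lower bounds on the number of measurements needed by normalized OMP, for all $T$ and all $K>r$ (Theorems VI.1 and VI.2).
- We conclude that normalization changes the dependence on $N$ from logarithmic to polynomial. For $r=1$ and large $T$, the requirement rises from $K\ln(eN/K)$ to $K^{1/3}N^{2/3}$.

## II. Description of OMP for CS

### A. Notation

The columns of $\Phi$ are $\phi_i$, and $\Phi_U$ is the submatrix indexed by $U$. The support of $x$ is $S$. We write $P_U^\perp$ for the projection onto the orthogonal complement of the range of $\Phi_U$. For a subspace $W$, we write $P_W$ and $P_W^\perp$ for the projections onto $W$ and its complement. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $Z$ is a standard normal variable.

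### B. OMP algorithm

Fix weights $w_i>0$, and start from $S^0=\emptyset$, $x^0=0$ and $\rho_0=y$. Iteration $k$ consists of the following steps.

1. *Identify.* Let $\gamma_k$ be the largest *score* $|\langle\phi_i,\rho_{k-1}\rangle|/w_i$, and let $h_k$ be the smallest index attaining it. Stop if $\gamma_k=0$.
2. *Augment.* Put $S^k=S^{k-1}\cup\{h_k\}$.
3. *Estimate and update.* Let $x^k$ be the least squares solution supported on $S^k$, and put $\rho_k=y-\Phi x^k$.

*Unnormalized OMP* has $w_i=1$. *Normalized OMP* has $w_i$ proportional to $\|\phi_i\|$, so that normalized columns are used for identification and the original ones for estimation, as in [1].

The selected columns are linearly independent, so there are at most $M$ iterations. Put $t_k=w_{h_k}\gamma_k$, and call $d_k=\|P^\perp_{S^{k-1}}\phi_{h_k}\|$ the *pivot*. Then
$$\|\rho_{k-1}-\rho_k\|^2=\|\rho_{k-1}\|^2-\|\rho_k\|^2=t_k^2/d_k^2.\tag{1}$$

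We will use the following *deletion property*. For a fixed input, deleting columns not selected in the first $k$ iterations leaves those iterations unchanged.

## III. Random Measurement Ensembles

**Definition 1** ([1]). Let $A\in\mathbb R^{M\times r}$ have orthonormal columns and range $W$, with $r\ge1$. The generalized hybrid dictionary of order $r$ and level $T\ge0$ has columns
$$\phi_i=g_i+TAv_i,\qquad 1\le i\le N.$$
Here $g_i$ has law $\mu=\mathcal N(0,M^{-1}I)$, $v_i$ is uniform on $[0,1]^r$, and all these vectors are independent. We write $G$ for the matrix with columns $g_i$.

For $1\le K\le N$, define
$$T_*=(N/K)^{1/(r+2)},\quad \tau=\min\{1+T,T_*\},\quad Q=T_*/\tau,\quad M_*=K\tau^2\ln(eQ).$$
Thus $N=K(\tau Q)^{r+2}$. Since $1+\ln\tau\le\tau$ and $\ln(eT_*)\le(1+\ln\tau)\ln(eQ)$,
$$\ln N\le K(1+\ln\tau)\ln(eN/K)\le(r+2)M_*.\tag{2}$$
For $p\ge K$, the number of index sets of size at most $p$ is at most
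$$(N/K)^p(1+K/N)^N\le(eN/K)^p.\tag{3}$$

Call a set $U$ *regular* if $\frac12\|z\|\le\|P_W^\perp\Phi_Uz\|\le2\|z\|$ for all $z$. We use three known results.

**(F1)** [12] Take an $m\times n$ matrix with independent standard normal entries, where $m\ge n$. Each of the bounds $\sigma_{\min}\ge\sqrt m-\sqrt n-t$ and $\sigma_{\max}\le\sqrt m+\sqrt n+t$ fails with probability at most $e^{-t^2/2}$. Since $P_W^\perp\Phi=P_W^\perp G$, it follows that a fixed set $U$ with $r,|U|\le M/36$ satisfies
$$\mathbb P\big(U\text{ is regular and }\|G_U\|\le2\big)\ge1-2e^{-M/32}.\tag{4}$$

**(F2)** Let $B$ be closed, convex and symmetric. Then $\mu(B+z)\le\mu(B)$ for all $z$ [13]. If $\mu(B)\ge\mathbb P(|Z|\le a)$, then $\mu(sB)\ge\mathbb P(|Z|\le sa)\ge1-e^{-s^2a^2/2}$ for all $s\ge1$ [14].

**(F3)** [15] For i.i.d. points in $\mathbb R^r$, the empirical frequencies of slabs converge in probability to their true probabilities, uniformly over all slabs.

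## IV. Properties of OMP under a Low-Rank Bias

This section is deterministic. Let $\Phi$ be any matrix and $W$ any subspace of dimension $r\ge1$. Let $y=\Phi x+e$ with $|S|\le K$, and let the weights lie in $[\omega,1]$. We assume that $n$ iterations have been performed and that
$$S\cup S^n\text{ is regular},\qquad\|\rho_n\|>2\|e\|.\tag{5}$$

Put $R_k=\|\rho_k\|^2$, $\alpha_k=\|x_{S\setminus S^k}\|_1$ and $\beta_k=\|x_{S\setminus S^k}\|^2$. For $k\le n$ we have
$$R_k=\langle\rho_k,\Phi x+e\rangle\le\gamma_{k+1}\alpha_k+R_k/2,\qquad \tfrac32\|\rho_k\|\ge\|\Phi(x-x^k)\|\ge\tfrac12\sqrt{\beta_k}.$$
Together with $\alpha_k^2\le K\beta_k$, these give
$$R_k\le2\gamma_{k+1}\alpha_k,\qquad R_k\ge\beta_k/9,\qquad\|\rho_k\|\le6\sqrt K\,\gamma_{k+1}.\tag{6}$$
In particular $\alpha_n>0$, and the algorithm does not stop after iteration $n$.

### A. Wrong Selections

The first lemma starts from the classical recursion for $1/R_k$ of DeVore and Temlyakov [16].

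**Lemma IV.1.** *Under (5),*
$$\sum_{k\le n,\ h_k\notin S}\frac{w_{h_k}^2}{d_k^2}\le144K.$$

*Proof.* If $h_k\notin S$, then $\alpha_k=\alpha_{k-1}$, and (1) and (6) give
$$\frac1{R_k}-\frac1{R_{k-1}}\ge\frac{t_k^2}{d_k^2R_{k-1}^2}\ge\frac{w_{h_k}^2}{4d_k^2\alpha_k^2}.$$
The left side is nonnegative for every $k$. Summing by parts and using (6), we bound the sum in the lemma by
$$4\sum_{k=1}^n\alpha_k^2\Big(\frac1{R_k}-\frac1{R_{k-1}}\Big)\le36\Big(\frac{\alpha_n^2}{\beta_n}+\sum_{k=1}^n\frac{\alpha_{k-1}^2-\alpha_k^2}{\beta_{k-1}}\Big).\tag{7}$$

Only iterations with $h_k\in S$ contribute to the last sum. Let there be $\ell$ of them. At such an iteration, with $u=|x_{h_k}|$,
$$\frac{\alpha_{k-1}^2-\alpha_k^2}{\beta_{k-1}}+\frac{\alpha_{k-1}^2}{\beta_{k-1}}-\frac{\alpha_k^2}{\beta_k}=\frac{4\alpha_ku-\alpha_k^2u^2/\beta_k+2u^2}{\beta_k+u^2}\le\frac{4\beta_k+2u^2}{\beta_k+u^2}\le4.$$
By telescoping, the bracket on the right of (7) is at most $2\alpha_n^2/\beta_n+4\ell\le2(K-\ell)+4\ell\le4K$. ∎

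### B. Large Pivots

Lemma IV.1 says little about iterations with large pivots. The usual determinant potential, as in [17], would count them with a bound logarithmic in the size of the bias. We remove this dependence by testing the columns against the residuals, whose correlations are controlled by the selection rule.

**Lemma IV.2.** *Under (5), at most $8r\ln(196r\sqrt K/\omega^2)$ indices $k\le n$ have $d_k>8$.*

*Proof.* Call $k\le n$ *steep* if $t_k\ge8\|\rho_{k-1}\|$. Define a vector $z_k$ in two cases:

- If $k$ is steep, put $z_k=\rho_{k-1}/t_k$.
- If $k<n$, $d_k>8$, and neither $k$ nor $k+1$ is steep, put $z_k=(\rho_{k-1}-\rho_k)/t_k$.

Let $I$ be the set of $k$ for which $z_k$ is defined, and let $m=|I|$. If $k<n$ and $d_k>8$, then $k$ or $k+1$ belongs to $I$. So at most $2m+1$ pivots exceed $8$.

In both cases $\|z_k\|\le1/8$, using (1) in the second. Also $\langle z_k,\phi_{h_l}\rangle=0$ for $l<k$, and $|\langle z_k,\phi_{h_k}\rangle|=1$.

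Every column satisfies $|\langle z_k,\phi_i\rangle|\le\Lambda:=49\sqrt K/\omega^2$. In the first case this holds because $\gamma_k/t_k\le1/\omega$. In the second case the inner product is at most $(t_k+t_{k+1})/(\omega t_k)$ in absolute value, and (6) gives
$$t_{k+1}<8\|\rho_{k-1}\|\le48\sqrt K\,t_k/\omega.$$

Hence $H=(\langle z_k,\phi_{h_l}\rangle)_{k,l\in I}$ is triangular, with $|\det H|=1$ and $\|H\|\le m\Lambda$. Splitting each column into $P_W\phi_i+P_W^\perp\phi_i$ writes $H$ as a matrix of rank at most $r$ plus a remainder. By regularity, each row of the remainder has norm at most $1/4$. The singular values of $H$ therefore satisfy $\sum_{j>r}\sigma_j^2\le m/16$.

If $m\ge2r$, the inequality of arithmetic and geometric means gives
$$1=(\det H)^2\le(m\Lambda)^{2r}\Big(\frac{m}{16(m-r)}\Big)^{m-r}\le(m\Lambda)^{2r}e^{-m}.$$
Thus $m\le2r\ln(m\Lambda)\le m/2-2r+2r\ln(4r\Lambda)$, and so $2m+1\le8r\ln(4r\Lambda)$. This last bound also holds if $m<2r$. ∎

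## V. Analysis of Unnormalized OMP

**Theorem V.1.** *There is an absolute constant $C_0$ with the following property. Let $\Phi$ be any matrix, let $\dim W=r\ge1$, and put $s=\lceil C_0(K+r\ln2r)\rceil$. Suppose that every set of at most $s$ indices is regular. Then, for every $K$-sparse $x$ and every $e$, unnormalized OMP applied to $y=\Phi x+e$ reaches an iteration $k\le s-K$ with*
$$\|\rho_k\|\le2\|e\|,\qquad\|x^k-x\|\le6\|e\|.$$

Nothing is assumed about $P_W\Phi$.

*Proof.* Suppose that $n\le s-K$ and $\|\rho_n\|>2\|e\|$. Then (5) holds, with $\omega=1$, and the algorithm continues. At most $K$ selections lie in $S$. By Lemma IV.1, at most $64\cdot144K$ of the others have $d_k\le8$. Lemma IV.2 now gives
$$n\le9217K+8r\ln(196r\sqrt K).$$
Since $r\ln K\le r\ln r+K$, the right side is less than $s-K$ for a suitable $C_0$. So the residual bound is reached at some $k\le s-K$. At that iteration, regularity gives $\frac12\|x^k-x\|\le\|\rho_k\|+\|e\|\le3\|e\|$. ∎

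**Corollary V.1.** *In the hybrid dictionary, let $M\ge64s\ln(eN/K)$. With probability at least $1-2e^{-M/64}$, simultaneously for all $T$, unnormalized OMP recovers every $K$-sparse vector from $y=\Phi x$ within $s$ iterations.*

*Proof.* Combine (3), (4) and Theorem V.1. Regularity does not depend on $T$. ∎

OLS selects the column that most reduces the residual. It has no counterpart of Theorem V.1, as the following example shows. Examples of this kind are known for the Lasso [8].

**Proposition V.1.** *Let $2\le M<N$ and let $u$ be a unit vector. Put $\phi_i=g_i+Tu$ for $i=1,2$, and $\phi_i=g_i$ otherwise. Let $x=(1,-1,0,\dots,0)$. Then*
$$\limsup_{T\to\infty}\mathbb P(\text{OLS recovers }x)\le\frac{M-1}{N-1}.$$

*Proof.* By rotation invariance we may take $u$ uniform on the sphere and independent of $G$. OLS depends only on the directions of the columns, and the first two directions tend to $u$.

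Run OLS with input $y=g_1-g_2$ on $u,g_3,\dots,g_N$. These $N-1$ directions are i.i.d. and independent of $y$. Almost surely, the first $M-1$ iterations involve no ties. Hence $u$ is selected among them with probability $(M-1)/(N-1)$.

If it is not, continuity shows that for large $T$ the original run selects neither column 1 nor column 2 in its first $M-1$ iterations. Only one iteration then remains. ∎

## VI. Signal Recovery Using Normalized OMP with Hybrid Dictionaries

From now on $\Phi$ is a hybrid dictionary and $y=\Phi x$.

### A. Motivation

The following heuristic explains the exponents; it is not used in the proofs. For large $T$, normalization inflates the score of a column with $\|v_i\|\approx\varepsilon$ by $1/\varepsilon$. Its chance correlation $M^{-1/2}$ then beats the correlation $K^{-1/2}$ of a true column when $\varepsilon<\sqrt{K/M}$. There are about $N(K/M)^{r/2}$ such short columns. They are enough to occupy all $M$ iterations when $M<K^{r/(r+2)}N^{2/(r+2)}$.

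### B. Sufficient Number of Measurements

Requiring the RIP on all sets of the relevant size would lose a logarithm. We require it only on sets of small total weight, as in the weighted RIP of Rauhut and Ward [18].

Put $\xi_i=\max\{(1+T)^{-1},\|v_i\|_\infty\}$. Given $C_1\ge1$, let $\mathcal U$ be the family of sets $U_1\cup U_2$ with
$$\sum_{i\in U_1}\xi_i^2\le C_1K,\qquad|U_2|\le C_1K(1+\ln\tau).$$

**Lemma VI.1.** *With probability at least $1-1/N$, we have $\ln|\mathcal U|\le C_2M_*$, where $C_2$ depends only on $r$ and $C_1$.*

The proof is in Appendix A.

**Theorem VI.1.** *For each $r$ there is a constant $C$ such that the following holds for all $N$, $K$ and $T$. If $M\ge CM_*$, then with probability at least $1-3/N$, normalized OMP recovers every $K$-sparse vector within $CK\tau^2$ iterations.*

*Proof.* The family $\mathcal U$ is independent of $G$. It is closed under taking subsets, so its members have at most $\log_2|\mathcal U|$ elements. By Lemma VI.1, (2), (4) and a union bound, the following hold with probability at least $1-3/N$ when $C$ is large in terms of $r$ and $C_1$:

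- Every $U\in\mathcal U$ is regular and has $\|G_U\|\le2$.
- Every $i$ has $\|v_i\|_\infty\ge N^{-2}$.

Singletons belong to $\mathcal U$, so $\|\phi_i\|\ge1/2$ and $\|g_i\|\le2$. It follows that
$$(1+T\|v_i\|)/7\le\|\phi_i\|\le2\sqrt r(1+T).$$
Take $w_i=\|\phi_i\|/(2\sqrt r(1+T))$. Then $\xi_i/(14\sqrt r)\le w_i\le1$. Moreover $1/\xi_i\le\min\{1+T,N^2\}\le(K\tau^{r+2})^2$. The bound of Lemma IV.2 is therefore at most $C'K(1+\ln\tau)$, where $C'$ depends only on $r$.

We show by induction that $S\cup S^n\in\mathcal U$. This is clear for $n=0$. Suppose it holds for $n$ and $\rho_n\ne0$, so that (5) holds. Let $U_1$ consist of the indices $h_k\notin S$ with $k\le n$ and $d_k\le8$. By Lemma IV.1,
$$\sum_{i\in U_1}\xi_i^2\le196r\cdot64\cdot144K.$$
By Lemma IV.2, the set $S\cup S^{n+1}$ has at most $K+1+C'K(1+\ln\tau)$ other elements. Neither bound involves $C_1$, so a suitable $C_1=C_1(r)$ completes the induction.

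By (6), the algorithm stops only when $\rho_n=0$. Regularity then gives $x^n=x$.

It remains to count iterations. If $\tau=1+T$, then $\xi_i\ge1/\tau$, so members of $\mathcal U$ have at most $2C_1K\tau^2$ elements. If $\tau=T_*$, they have at most $\log_2|\mathcal U|\le2C_2K\tau^2$ elements. ∎

### C. Necessary Number of Measurements

A lower bound must cover the whole run, including iterations near $M$, where the selected columns may be badly conditioned. We use two lemmas for this.

Fix $x\ne0$ with $|S|\le N/2$. Define the set of *short* columns and their best score by
$$F=\{i\notin S:\|v_i\|_\infty\le1/\tau\},\qquad\Gamma(\rho)=\max_{i\in F}\frac{|\langle\phi_i,\rho\rangle|}{\|\phi_i\|},$$
with $\Gamma=0$ if $F$ is empty. The run of normalized OMP determines the symmetric convex set
$$B=\{g\in\mathbb R^M:|\langle g,\rho_k\rangle|\le\Gamma(\rho_k)\text{ for all }k\}.$$
Put
$$a^2=\min\{M,\ln(eQ)\},\qquad b=\frac{5\sqrt r(1+T)}{\tau},\qquad\kappa=\frac{\tau a}{\sqrt M}.$$
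Note that $K\kappa^2=\min\{K\tau^2,M_*/M\}$.

**Lemma VI.2.** *There is an absolute constant $c_1>0$ such that, if $M\le c_1M_*$, then with probability at least $1-2e^{-M_*/320}$,*
$$\mu(bB)\ge\mathbb P(|Z|\le a).\tag{8}$$

The proof is in Appendix B. Since $B$ lies in each of its defining slabs, (8) implies that every unit residual $\zeta=\rho_k/\|\rho_k\|$ satisfies
$$(1+T)\,\Gamma(\zeta)\ge\frac{\kappa}{5\sqrt r}.\tag{9}$$

The second lemma lets us treat the input as independent of half of the true columns.

**Lemma VI.3.** *Let $J\subseteq S$ have $K\le M$ elements, with $1\le|x_j|\le2$ on $J$. Fix $E\subset J$ with $|E|\le K/2$. Put $X=(g_i,v_i)_{i\notin J\setminus E}$ and $z=\Phi_Jx_J$. For every measurable set $\mathcal E$ and every $L\ge1$,*
$$\mathbb P\big((X,z)\in\mathcal E,\ \|G_Jx_J\|\le L\sqrt K\big)\le(3e^rL)^M\sup_{z_0\in\mathbb R^M}\mathbb P\big((X,z_0)\in\mathcal E\big).$$

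The proof is in Appendix C.

**Theorem VI.2.** *For each $r$ and $\eta\in(0,1)$ there is $c>0$ such that the following holds for all $N$, all $T\ge0$ and all $K>r$. Let $x$ be a fixed vector with at most $N/2$ nonzero entries. Suppose that $K$ of them, indexed by $J$, have magnitudes within a factor of two of each other. If $K\le M\le cM_*$, then with probability at least $1-\eta$, normalized OMP selects at most $\max\{r,K/2\}$ indices of $J$ in its entire run. In particular, it does not recover $x$.*

For $M<K$, recovery is impossible because at most $M$ columns are selected.

*Proof.* Scale $x$ so that $1\le|x_j|\le2$ on $J$. Put $L=4/\sqrt\eta$ and $C_3=\ln(3e^rL)$. By Markov's inequality, $\|G_Jx_J\|\le L\sqrt K$ except with probability $\eta/4$.

Put $m=\lfloor K/2\rfloor\ge K/3$. We choose $K_0$ large, then $\tau_0$ large, and then $c$ small, all depending only on $r$ and $\eta$. Since $M_*\ge1/c$, we may assume that (8) fails with probability at most $\eta/4$.

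*Case 1: $\tau\le\tau_0$.* Suppose that at least $m$ members of $J$ are selected, and let $E$ be the first $m$. By the deletion property, the run with the same input and with $J\setminus E$ deleted also selects all of $E$. This comparison adapts the imaginary execution of [3], deleting true columns instead of false ones.

Fix $E$, replace $z$ by a fixed $z_0$, and condition on the columns in $S\setminus J$. The input $z_0+\Phi_{S\setminus J}x_{S\setminus J}$ is then fixed. The columns in $E\cup S^c$ are i.i.d., and there are at least $N/2$ of them.

Almost surely none of these columns ties for a selection. Indeed, there are finitely many possible selected sets, and a column's score against an independent nonzero residual has no atoms because $M\ge2$. By exchangeability, all of $E$ is selected with probability at most $(2M/N)^m$.

Lemma VI.3 and a union bound over $E$ show that $m$ members of $J$ are selected with probability at most
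$$\eta/4+2^Ke^{C_3M}(2M/N)^m.$$
Put $\ell=\ln(eN/K)$. Then $K\le M\le c\tau_0^2K\ell$. For small $c$ this forces $\ell$ to be large, and $2M/N\le2\ell e^{1-\ell}\le e^{-\ell/2}$. The second term above is therefore at most
$$\exp\big((C_3+1)c\tau_0^2K\ell-K\ell/6\big)\le e^{-\ell/12}\le\eta/4.$$

In the remaining cases $1+T>\tau_0$. For a unit residual $\zeta$, put $\lambda=TA^\top\zeta$, so that
$$\langle\phi_j,\zeta\rangle=\langle g_j,\zeta\rangle+\langle v_j,\lambda\rangle.\tag{10}$$
This vanishes for every column already selected.

*Case 2: $\tau>\tau_0$ and $K\le K_0$.* There is $D=D(r,\eta,K_0)$ such that two conditions hold with probability at least $1-\eta/2$. First, $\|g_j\|\le D$ for all $j\in J$. Second, any $r$ of the vectors $v_j$, $j\in J$, form a matrix with smallest singular value at least $1/D$.

Suppose that an $(r+1)$-th member $j$ of $J$ is selected, at unit residual $\zeta$. Applying (10) to the first $r$ members gives $\|\lambda\|\le\sqrt rD^2$. Hence $|\langle\phi_j,\zeta\rangle|\le D+rD^2$. Also $\|\phi_j\|\ge T/D-D\ge(1+T)/(2D)$ for large $\tau_0$. Since $j$ has the largest score,
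$$(1+T)\Gamma(\zeta)\le2D(D+rD^2).$$
But $\kappa^2\ge\min\{\tau_0^2,1/(cK_0)\}$, so this contradicts (9) for large $\tau_0$ and small $c$.

*Case 3: $\tau>\tau_0$ and $K>K_0$.* Here $K\kappa^2\ge\min\{\tau_0^2,1/c\}$ is as large as we wish.

Put $\sigma=1/(80\sqrt r)$. For a unit vector $u$, the density of $\langle v_j,u\rangle$ is at most $\sqrt r$, so $\mathbb P(|\langle v_j,u\rangle|\le\sigma)\le1/40$. For large $K_0$, (F1) and (F3) give, with probability at least $1-\eta/4$,
$$\|G_J\|\le3,\qquad\#\{j\in J:|\langle v_j,u\rangle|\le\sigma\}\le K/20\quad\text{for all unit }u.\tag{11}$$

*Step 1: many true selections need a large Gaussian correlation.* Assume (8) and (11), and suppose that at least $m$ members of $J$ are selected. Let $E$ be the first $m$. Let $E'\subseteq E$ consist of those that come after the first $\lceil K/4\rceil$ and have $\|v_j\|>\sigma$. By (11), $|E'|\ge K/5-2\ge K/6$.

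Let $j\in E'$ be selected at unit residual $\zeta$. Apply (10) to the first $\lceil K/4\rceil$ members and sum the squares. By (11), $(K/5)\sigma^2\|\lambda\|^2\le9$. Put $\Delta=\sigma(1+T)/4$. When $K\kappa^2$ is large, (9) gives
$$|\langle v_j,\lambda\rangle|\le\frac{7\sqrt r}{\sigma\sqrt K}<\Delta\,\Gamma(\zeta).$$
Also $\|\phi_j\|\ge\sigma T-3\ge2\Delta$, so the selection rule gives $|\langle\phi_j,\zeta\rangle|\ge2\Delta\,\Gamma(\zeta)$. Therefore
$$|\langle g_j,\zeta\rangle|>\Delta\,\Gamma(\zeta).\tag{12}$$
Since $\Delta/b=\sigma\tau/(20\sqrt r)\ge1$, (8) and (F2) also give
$$\mu(\Delta B)\ge1-q,\qquad q=\exp\Big(-\frac{\sigma^2M\kappa^2}{800r}\Big).\tag{13}$$

*Step 2: an auxiliary run.* Fix sets $E'\subseteq E\subset J$ of the above sizes. Delete the columns in $J\setminus E$, and declare those in $E'$ inactive. Before selection $k$, permanently activate every inactive $j$ for which $g_j$ lies outside the slab
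$$\{g:|\langle g,\rho_{k-1}\rangle|\le\Delta\,\Gamma(\rho_{k-1})\}.$$
Then select among the active columns. If all their scores vanish, leave the residual unchanged.

Let $m_k$ be the number of inactive columns after stage $k$. Let $\mu_k$ be the $\mu$-measure of the intersection of the first $k$ slabs, with $\mu_0=1$. Let $\mathcal E_{E,E'}$ be the event that $m_k=0$ and $\mu_k\ge1-q$ for some $k\le M$. This event depends only on the pair $(X,z)$ of Lemma VI.3.

For the sets found in Step 1, (12) shows that each column chosen by the true run is active when it is needed. The two runs thus agree until all of $E$ is selected. By (13), $\mathcal E_{E,E'}$ occurs.

*Step 3: the probability of activating every column.* Replace $z$ by a fixed $z_0$, and condition on all variables except $g_j$, $j\in E'$. Reveal each of these vectors when its column is activated.

The history before stage $k$ determines $\rho_{k-1}$ and $\mu_k$. Given this history, the inactive $g_j$ are independent, with law $\mu$ conditioned on the first $k-1$ slabs. Each therefore stays inactive with probability $\mu_k/\mu_{k-1}$. Define
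$$Y_k=\Big(1-\frac{1-q}{\mu_k}\Big)^{m_k}\ \text{ if }\mu_k\ge1-q,\qquad Y_k=0\ \text{ otherwise},$$
with $0^0=1$. When $\mu_k\ge1-q$, the conditional mean of $Y_k$ is
$$\Big(1-\frac{\mu_k}{\mu_{k-1}}\cdot\frac{1-q}{\mu_k}\Big)^{m_{k-1}}=Y_{k-1}.$$
Thus $Y$ is a nonnegative supermartingale. It starts at $q^{|E'|}$ and reaches $1$ on $\mathcal E_{E,E'}$. By the maximal inequality, that event has probability at most $q^{K/6}$.

There are at most $3^K$ pairs $(E,E')$. By Lemma VI.3, the true run selects $m$ members of $J$ with probability at most
$$\frac{3\eta}4+3^K\exp\Big(C_3M-\frac{\sigma^2K\kappa^2}{4800r}M\Big)\le\frac{3\eta}4+e^{-M}\le\eta.$$
The last two inequalities hold because $K\kappa^2$ is large and $M\ge K>K_0$. ∎

**Remark.** For bounded $T$, the threshold $M_*$ has the usual order $K\ln(eN/K)$. It then grows like $KT^2\ln(eT_*/T)$, and saturates at $K^{r/(r+2)}N^{2/(r+2)}$ once $1+T\ge T_*$. In the saturated regime with $r=1$, even a sum of two columns needs order $N^{2/3}$ measurements. The rank-one experiments of [1] have $N=256$, $K=12$ and $T=100$, which is far above $T_*\approx2.8$.

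## VII. Conclusion

We have determined, up to constants, how many measurements normalized OMP needs on a generalized hybrid dictionary of fixed order. Rescaling columns does not change their coherence, yet omitting normalization makes the requirement logarithmic in $N$ at every bias level. The reason is that long columns waste few iterations (Lemma IV.2), whereas the short columns favored by normalization can keep true columns out for the entire run.

We have not optimized the constants, and those in Section VI depend on $r$. We also leave open whether the term $r\ln2r$ in Theorem V.1 can be reduced to $r$.

## Appendix A: Proof of Lemma VI.1

Put $\theta=2(r+2)M_*/K$. The number of admissible sets $U_1$ is at most $e^{\theta C_1K}\prod_i(1+e^{-\theta\xi_i^2})$. Since $\xi_i^2\ge\frac12(1+T)^{-2}+\frac1{2r}\|v_i\|^2$,
$$\mathbb E\,e^{-\theta\xi_i^2}\le e^{-\theta/(2(1+T)^2)}\Big(\frac{\pi r}{2\theta}\Big)^{r/2}\le Q^{-(r+2)}\tau^{-r}=\frac{K\tau^2}N.$$
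To bound the exponential factor we used that either $\tau=1+T$ or $Q=1$.

The product therefore has mean at most $e^{M_*}$. By Markov's inequality, it is at most $Ne^{M_*}$ with probability at least $1-1/N$. By (2) and (3), there are at most $e^{C_1(r+2)M_*}$ choices of $U_2$. Multiplying these bounds and using $\ln N\le(r+2)M_*$ proves the lemma. ∎

## Appendix B: Proof of Lemma VI.2

We use the sample compression argument of Littlestone and Warmuth; see [19].

Put $p=\mathbb P(|Z|>a)$. Integrating the normal density over $a\le|t|\le a+1$ gives $p\ge\sqrt{2/\pi}\,e^{-a^2-1}$. Hence $p\ge1/(10Q)$. By (F1) and $a^2\le M$, we also have $\mathbb P(\|g_i\|>4)\le e^{-9M/2}\le p/2$.

The size $f=|F|$ is binomial with mean at least $N\tau^{-r}/2$. By Chernoff's bound, except with probability $e^{-M_*/16}$,
$$f\ge K\tau^2Q^{r+2}/4\ge M_*Q^2/4.$$
In that case $M\le4c_1f/Q^2$. Condition on such a set $F$ and on all columns outside it. This fixes $y$, and the short columns are i.i.d.

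For $U\subseteq F$ with $1\le|U|\le M$, run the algorithm with $F\setminus U$ deleted. Call a vector a *violator* if, at some residual of that run, its score exceeds every score in $U$. Let $p_U$ be the probability that a fresh short column is a violator. It depends only on the columns in $U$. So the probability that $p_U>p/2$ while $F\setminus U$ contains no violator is at most $e^{-p(f-M)/2}$.

For each nonzero residual of the true run, take the smallest index attaining $\Gamma$, and let $U^*$ be the set of these indices. It has at most $M$ elements and contains every selected short column. By the deletion property, its run is the true run, and $F\setminus U^*$ contains no violator. A union bound gives
$$\mathbb P(p_{U^*}>p/2)\le\Big(\frac{ef}M\Big)^Me^{-p(f-M)/2}\le\exp\Big(2\sqrt{eMf}-\frac f{40Q}\Big)\le e^{-f/(80Q)}\le e^{-M_*/320}$$
when $c_1$ is small.

Suppose that $p_{U^*}\le p/2$, and let $\phi=g+TAv$ be a fresh short column. With probability at least $1-p$, it is not a violator and $\|g\|\le4$. In that case $\phi\in\|\phi\|B$ and $\|\phi\|\le4+\sqrt r\,T/\tau\le b$. Thus $\mathbb P(\phi\in bB)\ge1-p$. Conditioning on $v$ and applying the first part of (F2) gives $\mu(bB)\ge1-p$. ∎

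## Appendix C: Proof of Lemma VI.3

Write $z=g+TAu$, where $g=G_Jx_J$ and $u=\sum_{j\in J}x_jv_j$. Given $X$, the vectors $g$ and $u$ are independent.

The conditional density of $u$ is at most $1$, because $u$ has an independent summand $x_jv_j$ with $|x_j|\ge1$. Moreover $u$ lies in a fixed box of volume at most $(2K)^r\le e^{rM}$.

The conditional law of $g$ is Gaussian with covariance $\|x_{J\setminus E}\|^2M^{-1}I$. Its density is therefore at most $(M/(\pi K))^{M/2}$. The ball of radius $L\sqrt K$ in $\mathbb R^M$ has volume at most $(2\pi eL^2K/M)^{M/2}$. The product of these two bounds is at most $(3L)^M$.

Replace both conditional densities by their upper bounds. Integrating first over $X$, and then over the box and the ball, gives the claim. ∎
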